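# LIMITS OF UNIVERSAL TRUTHFULNESS FOR PACKING PROBLEMS WITH AN FPTAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dughmi and Roughgarden showed that a fully polynomial-time approximation scheme (FPTAS) for a welfare-maximization binary packing problem of polynomial dimension $d$ can be made truthful in expectation. We show that universal truthfulness can instead cost a polynomial factor, even with one additive player. Assuming that Clique is not fixed-parameter tractable by randomized algorithms, we construct an explicit packing problem that has a deterministic FPTAS, but no universally truthful mechanism with expected polynomial running time and approximation ratio $d^{o(1)}$. Under the randomized exponential time hypothesis, a promise version of the problem rules out ratio $d^{c}$ for a fixed $c>0$. Unconditionally, every polynomial-time black-box reduction from an FPTAS to a universally truthful mechanism loses a factor $\Omega(d^{1/10})$ for infinitely many $d$.

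**Key words.** algorithmic mechanism design, universal truthfulness, black-box reductions, hardness of approximation

**AMS subject classifications.** 68Q17, 68W25, 91B03

## 1. Introduction.

A randomized mechanism can make two different promises to its participants. It is *truthful in expectation* if honesty maximizes each player's expected payoff. It is *universally truthful* if honesty remains optimal after the coins are revealed. The second promise does not depend on risk neutrality, and every deterministic truthful mechanism keeps it.

Dughmi and Roughgarden [13] proved that the first promise costs nothing for a broad class of problems: every binary packing problem of polynomial dimension with an FPTAS has an FPTAS that is truthful in expectation. Their mechanism optimizes over lotteries, so it is not universally truthful. This raises the question

*How much of an FPTAS survives if the mechanism must be truthful for every outcome of its coins?*

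There are reasons to expect that most of it survives. Single-parameter problems admit a deterministic reduction [2]. Multi-unit auctions, the example behind the reduction of [13], have a universally truthful approximation scheme [18]. One might therefore hope for a general reduction that gives a PTAS, or at least a constant factor. We show that even a subpolynomial factor is out of reach.

MAIN RESULT (INFORMAL). *Unless Clique is fixed-parameter tractable by randomized algorithms, there is a binary packing problem of polynomial dimension $d$ that has a truthful-in-expectation FPTAS, while every efficient universally truthful mechanism for it loses a polynomial factor in $d$.*

### 1.1. Summary of results and techniques.

We prove three lower bounds. Each holds for a single player, allows arbitrary payments, and allows the running time to be polynomial only in expectation.

- Theorem 4.2 is the main result. The instances and the feasible solutions of its problem are recognizable in polynomial time. The exponent of the loss depends on the mechanism's running time.
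- Theorem 5.2 gives one exponent for all mechanisms, under the randomized exponential time hypothesis. Its instances include a table that is promised to have a certain property of random tables.
- Theorem 5.3 gives an unconditional $\Omega(d^{1/10})$ bound for black-box reductions.

A deterministic FPTAS always yields a deterministic truthful $2\sqrt d$-approximation (Proposition 5.4), so the loss is never worse than polynomial. We do not determine the best exponent, and our problems are constructed for the purpose of the separation.

The difficulty is that a mechanism for a packing problem may discard elements. If it can afford a polynomial loss, it may discard nearly all of each solution, and the hardness must survive in whatever remains. At the same time, the hardness must be invisible at inverse-polynomial precision, or there would be no FPTAS.

We meet both requirements with a gadget that compares constant sequences with strictly unimodal ones. Under any non-negative linear objective, the best unimodal sequence matches all but a few constant sequences, up to an exponentially small error. This gives the FPTAS. Yet *any three positions* support an objective under which every constant sequence strictly beats every unimodal one. We hide a witness in a solution made of constant blocks. If a deterministic truthful mechanism ever outputs a substantial piece of that solution, then it must reveal a witness on one of a short list of reports, which can be written down without knowing any witness.

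### 1.2. Comparison to previous work.

The closest result is due to Dobzinski and Dughmi [9]. Their restricted multi-unit auction has a truthful-in-expectation FPTAS, while efficient universally truthful mechanisms cannot beat ratio 2. Dobzinski [7] gave a problem with an FPTAS for which efficient deterministic truthful mechanisms have unbounded ratio, but which has a universally truthful 2-approximation. He left open whether the gap of [9] can be increased. We increase it from 2 to a polynomial while keeping the FPTAS. Our bounds concern computation and oracle queries, whereas those of [7, 9] concern communication.

Polynomial lower bounds for truthful mechanisms are known for submodular valuations [17, 8, 10]. In particular, public projects with coverage valuations have a polynomial lower bound for deterministic mechanisms [3] and a constant-factor truthful-in-expectation mechanism [11]. These problems have no approximation scheme unless P = NP. Dughmi, Fu, and Kleinberg [12] prove a factor-$k$ bound for $k$ budget-additive bidders, which applies to randomized maximal-in-range mechanisms. The black-box lower bounds of [4, 14] hold even for truthfulness in expectation, so by [13] their oracles cannot be FPTASs for packing problems.

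We use several known ideas. Arguing directly from one player's incentive constraints, with no characterization of truthful mechanisms, follows Dobzinski [8]. Dobzinski and Vondrák [10] used error-correcting codes to hide a witness from a truthful mechanism. Disjoint 0/1 polytopes at exponentially small distance were constructed by Alon and Vũ [1] and by Deza, Onn, Pokutta, and Pournin [6]. Our gadget is a relative of those constructions in which the separation survives the deletion of all but three positions.

## 2. Preliminaries.

### 2.1. Binary packing problems.

We identify vectors in $\{0,1\}^d$ with subsets of $[d]$. An instance of a *binary packing problem* consists of a description of a downward-closed family $\mathcal S\subseteq\{0,1\}^d$ and a non-negative rational vector $v$, written in binary. The goal is to maximize $v(x)=\sum_{e\in x}v_e$ over $x\in\mathcal S$. The problem has *polynomial dimension* if $d$ is polynomial in the length of the description.

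In the welfare-maximization version, $v$ is the sum of the players' private vectors. Our lower bounds use one player, whose vector is $v$. They extend to more players by setting the other vectors to zero.

THEOREM 2.1 (see [13]). *If a welfare-maximization binary packing problem of polynomial dimension has an FPTAS, then it has a truthful-in-expectation FPTAS, with welfare and running time measured in expectation.*

### 2.2. Mechanism design basics.

As in [13], mechanisms are direct-revelation. A deterministic mechanism maps a report $v$ to a solution $M(v)\in\mathcal S$ and a payment $p(v)$. It is *truthful* if $v(M(v))-p(v)\ge v(M(v'))-p(v')$ for all $v,v'$. Adding this inequality to the one with $v$ and $v'$ exchanged gives

$$v'(M(v'))-v'(M(v))\ \ge\ v(M(v'))-v(M(v)). \tag{1}$$

This is the only consequence of truthfulness that we use.

A randomized mechanism is *universally truthful* if, for each feasible set, it is a probability distribution over deterministic truthful mechanisms. It has *ratio* $\rho\ge1$ on an instance if its expected welfare is at least $1/\rho$ times the optimum. It is *efficient* if its expected running time on every input is bounded by a polynomial in the input length.

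### 2.3. Complexity assumptions.

The $\ell$-Clique problem asks whether an $n$-vertex graph has a clique of size $\ell$. The following is a randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$, in which the algorithm may depend on $\ell$.

HYPOTHESIS 2.2. *There is no constant $\kappa$ such that, for every $\ell$, the $\ell$-Clique problem has a bounded-error algorithm with running time $O(n^\kappa)$.*

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta_0>0$, 3-SAT on $t$ variables has no bounded-error algorithm with running time $O(2^{\delta_0t})$. It implies Hypothesis 2.2 in a stronger form.

PROPOSITION 2.3 (see [15, 5]). *Under rETH there is $\delta\in(0,1]$ such that, for all sufficiently large $\ell$, the $\ell$-Clique problem has no bounded-error algorithm with running time $O(n^{\delta\ell})$.*

Indeed, by [15], rETH implies that 3-coloring a $t$-vertex graph takes time $2^{\Omega(t)}$. Split the vertices into $\ell$ groups, create a node for each proper coloring of a group, and join compatible colorings of different groups. This gives an equivalent $\ell$-Clique instance with at most $\ell\,3^{\lceil t/\ell\rceil}$ nodes.

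## 3. Feasible sets that defeat universal truthfulness.

### 3.1. Why NP-hardness is not enough.

Suppose a deterministic truthful mechanism outputs $x$ on some report. By (1), on any sufficiently scaled-up report it must do at least as well as $x$. It must therefore optimize exactly over its own range.

This alone says little about approximation, because the range may be much simpler than $\mathcal S$. In a knapsack problem, for example, discarding a few items creates enough slack to round the item sizes, after which exact optimization is easy. We need a feasible set in which discarding elements creates no useful slack.

### 3.2. Flat and peaked sets.

Fix integers $m\ge3$ and $q\ge m^2$. We call the elements of $[m]$ *positions* and those of $\Sigma=\{0,\dots,q-1\}$ *symbols*. Let $y\subseteq[m]\times\Sigma$ have at most one element in each position.

- The set $y$ is *flat* if all of its elements have the same symbol.
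- The set $y$ is *peaked* if, for some $p\in\{0,\dots,m\}$, its symbols strictly increase along the occupied positions in $\{1,\dots,p\}$ and strictly decrease along the occupied positions in $\{p+1,\dots,m\}$.

Both properties pass to subsets. A peaked set uses each symbol at most twice, and a flat set is peaked exactly when it has at most two elements.

LEMMA 3.1. *Let $w:[m]\times\Sigma\to\mathbb R_+$ and $r\ge0$. If $k$ different symbols $a$ satisfy $\sum_i w(i,a)\ge r$, then some peaked set has weight at least $(1-e^{-k/(m+2)})\,r$. Moreover, a peaked set of maximum weight can be found in polynomial time.*

*Proof.* Let $a_1<\dots<a_k$ be the given symbols, and let $0\le t\le k$ and $0\le p\le m$. Define $I_t(p)$ as the largest weight of a strictly increasing set with positions in $\{1,\dots,p\}$ and symbols in $\{a_1,\dots,a_t\}$. Define $D_t(p)$ in the same way for strictly decreasing sets with positions in $\{p+1,\dots,m\}$. Both are non-decreasing in $t$ and vanish at $t=0$, and $I_t(0)=D_t(m)=0$. Put

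$$F_t(p)=I_t(p)+D_t(p),\qquad \Phi_t=\sum_{p=0}^mF_t(p).$$

Each $F_t(p)$ is the weight of a peaked set.

For $t\ge1$, the element $(i,a_t)$ can be appended to an increasing set on earlier positions and smaller symbols. It can also be prepended to a decreasing set on later positions and smaller symbols. Hence

$$w(i,a_t)\le I_t(i)-I_{t-1}(i-1),\qquad w(i,a_t)\le D_t(i-1)-D_{t-1}(i).$$

Summing the first inequality over $i\le p$ and the second over $i>p$ gives

$$
\begin{aligned}
r&\le F_t(p)+\sum_{i<p}\big(I_t(i)-I_{t-1}(i)\big)+\sum_{i>p}\big(D_t(i)-D_{t-1}(i)\big)\\
&\le F_t(p)+\Phi_t-\Phi_{t-1}.
\end{aligned}
$$

Now sum over $p$ and write $g_t=(m+1)r-\Phi_t$. We obtain $g_t\le(m+1)(g_{t-1}-g_t)$, that is,

$$g_t\le\Big(1-\frac1{m+2}\Big)g_{t-1}.$$

Thus $g_k\le e^{-k/(m+2)}(m+1)r$, and the average of $F_k(p)$ over $p$ is at least $(1-e^{-k/(m+2)})r$.

For the last claim, let $a_1,\dots,a_q$ list all of $\Sigma$ in increasing order. Then

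$$I_t(p)=\max\{I_{t-1}(p),\ I_t(p-1),\ I_{t-1}(p-1)+w(p,a_t)\},$$

the values $D_t(p)$ satisfy the symmetric recurrence, and the maximum weight is $\max_pF_q(p)$. ∎

The next lemma shows that the error in Lemma 3.1 cannot be removed, even if only three positions are available. Let $H=2^{q+1}$.

LEMMA 3.2. *For every three positions $i_1<i_2<i_3$, there are explicit integer weights in $[0,2H]$, supported on these positions, such that*

(a) *every flat set has weight at most $3H$, with equality if it occupies all three positions;*

(b) *every peaked set has weight at most $3H-1$.*

*Proof.* Let $f(a)=2^{q-1-a}\ge1$, and set

$$w(i_1,a)=w(i_3,a)=H-f(a),\qquad w(i_2,a)=H+2f(a).$$

A flat or peaked set that misses one of the three positions has weight at most $2H+2^q\le3H-1$. A set with symbols $a_1,a_2,a_3$ in these positions has weight

$$3H+2f(a_2)-f(a_1)-f(a_3).$$

For a flat set this equals $3H$. For a peaked set we have $a_2>\min\{a_1,a_3\}$, so $2f(a_2)\le\max\{f(a_1),f(a_3)\}$, and the weight is at most $3H-1$. ∎

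### 3.3. Structure of the lower bounds.

Our feasible sets have three ingredients: a finite set $B$ of *blocks*, a non-empty downward-closed family $\mathcal J$ of *free* subsets of $B$, and a possibly empty set $C\subseteq\Sigma^B$ of *codewords*.

The ground set is $B\times[m]\times\Sigma$, so $d=|B|mq$. For a subset $x$ of the ground set, let $x_j\subseteq[m]\times\Sigma$ be its part in block $j$, and let

$$J(x)=\{j\in B: x_j\text{ is not peaked}\}.$$

Call $x$ *basic* if every $x_j$ is flat or peaked and $J(x)$ is free. For $c\in\Sigma^B$, put

$$x^c=\{(j,i,c_j):j\in B,\ i\in[m]\}.$$

The feasible set $\mathcal S(\mathcal J,C)$ consists of the basic sets together with all subsets of the sets $x^c$ for $c\in C$. It is downward-closed.

*Optimizing over basic sets.* Given $v$, define the *gain* of a block as the amount by which its best flat set exceeds its best peaked set, or zero if there is no excess. To obtain an optimal basic set, choose a free set of maximum total gain. Use the better of the two options in those blocks, and the best peaked set in all others.

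*Exposed codewords.* Let $L_j(v)$ consist of the $m^2$ symbols $a$ with the largest values of $\sum_iv(j,i,a)$, with ties broken in a fixed order. We say that $v$ *exposes* $c$ if $\{j:c_j\in L_j(v)\}$ is not free.

*Probes.* A *core* $K$ is an inclusion-minimal non-free set $J\subseteq B$, together with three positions for each $j\in J$. Let $w^K$ apply the weights of Lemma 3.2 to these triples and be zero elsewhere. The *probe* for $K$ is the report $v^K=(d+1)w^K$. Probes do not depend on $C$.

THEOREM 3.3. *Let $\eta=2^{-m/2}$. The feasible set $\mathcal S(\mathcal J,C)$ has the following properties.*

(a) *If $v$ does not expose $c$, then some basic set has value at least $(1-\eta)\,v(x^c)$.*

(b) *If $v$ is the indicator vector of $x^c$ for some $c\in C$, then the optimum is $m|B|$, and every basic set $x$ has $v(x)\le m|J(x)|+2|B|$.*

(c) *For every universally truthful mechanism $M$ and every $v\in\{0,1\}^d$,*

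$$\Pr[M(v)\text{ is not basic}]\ \le\ \sum_{\text{cores }K}\Pr[M(v^K)\text{ is not basic}].$$

*Proof.* For (a), consider a block $j$ with $c_j\notin L_j(v)$, and let $r=\sum_iv(j,i,c_j)$. All $m^2$ symbols in $L_j(v)$ have total weight at least $r$. Since $m^2/(m+2)\ge m/2$, Lemma 3.1 gives a peaked set of weight at least $(1-\eta)r$. Substitute it for block $j$ of $x^c$, and do this for every such $j$. The unchanged blocks form a free set, so the result is basic.

Part (b) holds because a peaked set uses the symbol $c_j$ at most twice.

For (c), first let $M$ be deterministic and truthful, and suppose that $x=M(v)$ is not basic. Then $x\subseteq x^c$ for some $c\in C$, so all blocks of $x$ are flat and $J(x)$ is not free. Choose a minimal non-free set $J\subseteq J(x)$. Each $x_j$ with $j\in J$ has at least three elements, and choosing three occupied positions in each defines a core $K$. By Lemma 3.2(a),

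$$w^K(x)=3H|J|.$$

Suppose that $x'=M(v^K)$ is basic. Since $J$ is not free, $x'_j$ is peaked for some $j\in J$. Lemma 3.2 then gives $w^K(x')\le3H|J|-1$. Therefore

$$v^K(x')-v^K(x)\le-(d+1)<v(x')-v(x),$$

which contradicts (1). So every deterministic truthful mechanism that is non-basic on $v$ is non-basic on some probe. A union bound over the cores proves (c) for a distribution over such mechanisms. ∎

Part (c) is where the two notions of truthfulness differ. A lottery that returns $x$ with probability $1-\epsilon$, and nothing otherwise, loses far more under $w^K$ than the tiny margin by which $x$ beats the basic sets. Offering this lottery places no demand on the mechanism at a probe. Discarding an $\epsilon$ fraction of the elements of $x^c$ does not have the same effect, since the remainder still contains a core.

## 4. The main result.

### 4.1. The peaked packing problem.

An instance of *peaked packing* is described by a prime $q$, the adjacency matrix of a graph $G$ on the vertex set $\Sigma=\mathbb F_q$, and positive integers $\ell\ge2$ and $m$ such that

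$$m^{4\ell}\le q\qquad\text{and}\qquad q^{2\ell}\le2^m. \tag{2}$$

These conditions imply $m\ge2\ell$, $m^2<q$, and $\eta\le q^{-\ell}$.

The blocks are $B=[m]$, and a set of blocks is free if it has fewer than $\ell$ members. For each ordered $\ell$-clique $(z_0,\dots,z_{\ell-1})$ of $G$, the set $C$ contains the Reed–Solomon codeword

$$(P(1),\dots,P(m)),\qquad\text{where } P(X)=\sum_{t<\ell}z_tX^t.$$

The feasible set is $\mathcal S(\mathcal J,C)$. Its dimension is $d=m^2q\le q^2$.

LEMMA 4.1. *Peaked packing is a binary packing problem of polynomial dimension with a deterministic FPTAS. Its instances and its feasible solutions can be recognized in polynomial time.*

*Proof.* Instances and basic sets are easy to recognize. A feasible set that is not basic has at least $\ell$ non-empty flat blocks. These determine $P$ by interpolation, so feasibility is also decidable in polynomial time.

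Given $v$ and $\epsilon$, first compute an optimal basic set, using Lemma 3.1 and the $\ell-1$ blocks of largest gain.

If $\epsilon<q^{-\ell}$, enumerate all $q^\ell<1/\epsilon$ polynomials and return an exact optimum.

Otherwise $\epsilon\ge\eta$. An exposed codeword satisfies $c_j\in L_j(v)$ in at least $\ell$ blocks. There are at most $m^{3\ell}\le q$ ways to choose $\ell$ blocks and one listed symbol in each. Interpolate each choice, and keep it if its coefficients form a clique. This finds every exposed codeword of $C$. Return the best among the corresponding sets $x^c$ and the optimal basic set. By Theorem 3.3(a), its value is at least $1-\eta\ge1-\epsilon$ times the optimum. ∎

### 4.2. Putting it all together.

THEOREM 4.2 (main result). *Peaked packing has a truthful-in-expectation FPTAS. Under Hypothesis 2.2, for every efficient universally truthful mechanism $M$ for it, there is $c>0$ such that $M$ fails to achieve ratio $d^c$ on one-player instances of infinitely many dimensions $d$.*

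*Proof.* The first claim follows from Lemma 4.1 and Theorem 2.1.

For the second, suppose that for every $c>0$ the mechanism $M$ achieves ratio $d^c$ on all one-player instances of sufficiently large dimension. We solve $\ell$-Clique, for each fixed $\ell\ge2$, in time $O(n^\kappa)$ with $\kappa$ independent of $\ell$.

Given a graph on $n$ vertices, choose a prime $q\in[n,2n]$, pad the graph with isolated vertices, and set $m=\lfloor q^{1/(4\ell)}\rfloor$. For large $n$, condition (2) holds and $M$ achieves ratio

$$d^{1/(10\ell)}\le q^{1/(5\ell)}\le\frac m{\ell+2}.$$

The algorithm runs $M$ independently $3m$ times on every probe. It accepts if some output is not basic.

If the graph has no $\ell$-clique, then $C=\emptyset$, every feasible set is basic, and the algorithm rejects.

Otherwise, take a codeword in $C$ and let $v$ be the indicator vector of its solution. This report is used only in the analysis. By Theorem 3.3(b), the optimum is $m^2$ and basic sets have value at most $(\ell+1)m$. The expected welfare of $M(v)$ is at least $(\ell+2)m$, so

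$$\Pr[M(v)\text{ is not basic}]\ge1/m.$$

Let $p_K$ be the probability that $M(v^K)$ is not basic. Theorem 3.3(c) gives $\sum_Kp_K\ge1/m$. The algorithm therefore rejects with probability

$$\prod_K(1-p_K)^{3m}\le e^{-3}.$$

There are $\binom m\ell\binom m3^\ell\le m^{4\ell}\le q$ cores, and each input given to $M$ has length $O(q^3)$. The expected running time is thus $O(n^\kappa)$, where $\kappa$ depends only on $M$. Stopping after ten times this bound adds at most $1/10$ to the error probability. This contradicts Hypothesis 2.2. ∎

## 5. Extensions.

### 5.1. A fixed exponent.

The exponent in Theorem 4.2 shrinks with $\ell$ because the FPTAS enumerates $m^{3\ell}$ choices. A concatenated code reduces this work to $q^{O(\sqrt\ell)}$, even when $m$ is a fixed power of $q$.

Let $s\ge4$. Call a table $E:\mathbb F_q^s\to\Sigma^m$ *good* if the following holds for all lists $L_1,\dots,L_m\subseteq\Sigma$ of size $m^2$: fewer than $m^3$ vectors $z$ satisfy $E(z)_k\in L_k$ for at least $2s$ indices $k$.

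LEMMA 5.1. *If $m^{12}\le q$, then a uniformly random table is good with probability at least $1-1/q$.*

*Proof.* Fix the lists. Each $z$ has $2s$ matches with probability at most $m^{2s}(m^2/q)^{2s}$, independently of the other vectors. The probability that $m^3$ vectors do so is at most

$$\big(q^s(m^3/q)^{2s}\big)^{m^3}=(m^6/q)^{sm^3}\le q^{-2m^3}.$$

There are at most $q^{m^3}$ choices of lists. ∎

An instance of *concatenated peaked packing* consists of a prime $q$, a graph $G$ on $\mathbb F_q$, positive integers $s\ge4$ and $m$, and a good table $E$ written out in full. With $\ell=s^2$, we require $m^{12}\le q$ and $q^{2\ell}\le2^m$. Goodness is a promise, and we do not claim that it can be checked efficiently.

The blocks are the pairs $(g,k)\in[m]^2$, and the blocks with the same $g$ form a *group*. A set $J$ of blocks is free if fewer than $s$ groups contain at least $2s$ members of $J$. Cut each ordered $\ell$-clique of $G$ into $s$ vectors in $\mathbb F_q^s$, and use them as the coefficients of a vector-valued polynomial $P$ of degree less than $s$. The corresponding codeword is

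$$c_{(g,k)}=E(P(g))_k.$$

The feasible set is again $\mathcal S(\mathcal J,C)$, now with $d=m^3q\le q^2$.

THEOREM 5.2. *Concatenated peaked packing has a deterministic FPTAS, and hence a truthful-in-expectation FPTAS. Under rETH, there is a constant $c_0>0$ such that every efficient universally truthful mechanism for it fails to achieve ratio $d^{c_0}$ on one-player instances of infinitely many dimensions $d$.*

*Proof.* We begin with the FPTAS. To find a free set of maximum gain, take the best $2s-1$ blocks in each group. Then take all the remaining blocks in the $s-1$ groups where this adds the most. If $\epsilon<q^{-\ell}$, enumerate all cliques as before.

Otherwise it suffices, by Theorem 3.3(a), to find the exposed codewords. For each group, scan the table for the vectors that match that group's lists in at least $2s$ places. There are fewer than $m^3$ of them. For an exposed codeword, $P(g)$ is such a vector in at least $s$ groups, and these values determine $P$. So $m^{4s}\le q^s$ interpolations suffice. This is polynomial in the input length, which is at least $q^s$.

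For the lower bound, take $\delta$ from Proposition 2.3, and set $\gamma=\delta/24$ and $c_0=\gamma/3$. Suppose that $M$ achieves ratio $d^{c_0}$ for all large $d$, and fix a large constant $s$. Given a graph on $n$ vertices, choose $q$ and pad the graph as before. Set $m=\lfloor q^\gamma\rfloor$ and draw $E$ at random. For large $n$, this is a valid instance with probability at least $1-1/q$, and

$$d^{c_0}\le q^{2\gamma/3}\le\frac m{3s+1}.$$

Run $M$ independently $3m$ times on every probe, and accept if some output is not basic.

Assume that $E$ is good. If there is no $\ell$-clique, the algorithm rejects. Otherwise, let $v$ be the indicator vector of $x^c$ for some $c\in C$. A free set has at most $(s-1)m+(2s-1)m$ blocks. By Theorem 3.3(b), basic sets have value at most $3sm^2$, while the optimum is $m^3$. The expected welfare is at least $(3s+1)m^2$, so $M(v)$ is non-basic with probability at least $1/m$. By Theorem 3.3(c), the algorithm accepts with probability at least $1-e^{-3}$.

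A minimal non-free set consists of $2s$ blocks in each of $s$ groups. The number of cores is therefore at most

$$(m^2\cdot m^3)^{2\ell}=m^{10\ell}\le q^{\delta\ell/2}.$$

Each input has length $O(q^{s+1})$. When $E$ is good, the expected running time is thus $O(q^{\delta\ell/2+\kappa s})$, where $\kappa$ depends only on $M$. Stop after ten times this bound, whether or not $E$ is good. The total error probability is at most $1/q+e^{-3}+1/10<1/3$.

For $s\ge2\kappa/\delta$, the running time is $O(n^{\delta\ell})$. This contradicts Proposition 2.3 when $s$ is large enough. ∎

### 5.2. An unconditional bound for black-box reductions.

A *black-box reduction* receives $d$ and a report $v$, and learns about the downward-closed feasible set $\mathcal S$ only through an oracle $\mathcal F$. On a query $(u,\epsilon)$ with $0<\epsilon<1$, the oracle returns a feasible set whose $u$-value is at least $1-\epsilon$ times the optimum. Such a query is charged $1/\epsilon$ steps. The reduction can test whether a set is feasible by querying its indicator vector with $\epsilon=1/(d+1)$.

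For every pair $(\mathcal S,\mathcal F)$, the reduction must output feasible solutions. Its expected running time must be bounded by a fixed polynomial in $d$ and the length of $v$.

THEOREM 5.3. *Let $R$ be a black-box reduction that is universally truthful for every $(\mathcal S,\mathcal F)$. There is a constant $A$ such that, for every sufficiently large tenth power $d$, there are a one-player instance of dimension $d$ and an oracle on which $R$ obtains at most an $A\,d^{-1/10}$ fraction of the optimal welfare.*

*Proof.* Let $B=[m]$ and $q=m^8$, so that $d=m^{10}$. Every probe has length $O(dq)$, whatever the family $\mathcal J$ is. Hence there is a positive integer $k$ such that, for large $m$, the expected running time of $R$ on any probe is at most $m^k$. Set $\ell=k+2$, and let the free sets be those with fewer than $\ell$ blocks.

For $C=\emptyset$ or $C=\{c\}$, define an oracle $\mathcal F_C$ for $\mathcal S(\mathcal J,C)$ as follows. If $\epsilon\ge\eta$ and $u$ exposes no member of $C$, it returns the lexicographically first optimal basic set. Otherwise it returns an exact optimum. This is a valid oracle by Theorem 3.3(a).

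Choose $c\in\Sigma^m$ uniformly. A fixed vector $u$ exposes $c$ with probability at most

$$\binom m\ell\Big(\frac{m^2}q\Big)^\ell\le m^{-5\ell}.$$

Fix a core $K$, and run $R$ on $v^K$ with the oracle $\mathcal F_\emptyset$. The output is basic, and the queries are independent of $c$. With the same coins, the run with $\mathcal F_{\{c\}}$ is identical unless one of these queries has $\epsilon<\eta$ or exposes $c$. The first event has probability at most $m^k\eta$, by Markov's inequality. The second has probability at most $m^{k-5\ell}$.

There are at most $m^{4\ell}$ cores. For large $m$, it follows that

$$\mathbf E_c\sum_K\Pr\big[R^{\mathcal F_{\{c\}}}(v^K)\text{ is not basic}\big]\le m^{k+4\ell}2^{-m/2}+m^{-2}\le\frac1m.$$

Fix a word $c$ for which the sum is at most $1/m$, and let $v$ be the indicator vector of $x^c$. By Theorem 3.3(c), the output on $v$ is non-basic with probability at most $1/m$. By Theorem 3.3(b), the expected welfare is at most $(\ell+2)m$, while the optimum is $m^2$. Take $A=\ell+2$. ∎

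### 5.3. A polynomial loss suffices.

The following upper bound uses the standard greedy covering argument, as in universal set cover [16].

PROPOSITION 5.4. *Every welfare-maximization binary packing problem of polynomial dimension with a deterministic FPTAS has a deterministic truthful polynomial-time mechanism with ratio $2\sqrt d$, for any number of players.*

*Proof.* With $\epsilon=1/(d+1)$, the FPTAS is exact on 0/1 objectives. Begin with all elements uncovered. While some feasible set contains at least $\sqrt d$ uncovered elements, find one, add it to the range, and mark its elements as covered. This adds at most $\sqrt d$ sets. Then add the empty set and all feasible singletons.

Every feasible set is covered by at most $2\sqrt d$ members of the range, so the best member has at least a $1/(2\sqrt d)$ fraction of the optimal welfare. The range has polynomial size and does not depend on the reports. Optimizing over it and charging Vickrey–Clarke–Groves payments is therefore truthful and takes polynomial time. ∎

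This mechanism is a black-box reduction. The best exponent attainable by universally truthful black-box reductions thus lies between $1/10$ and $1/2$.
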